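# Frozen Weights in Moment Guided Diffusion: A Square-Root Arrhenius Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Moment Guided Diffusion (MGD) samples a maximum entropy distribution by enforcing a path of moments exactly. For a multimodal target, the weights of the modes freeze before the end of this path, while the moments keep moving. We ask what the constraints then do to the sample, and answer for a quartic double well with barrier $\beta$ and fixed unequal weights. The frozen weights are asymptotically correct, but moment matching amplifies their vanishing error into an error of order one on the widths of the modes. We compute the limiting Kullback–Leibler divergence as an explicit function of $\beta/(\log\sigma^2)^2$, where $\sigma$ is the volatility. The threshold above which a fixed accuracy is guaranteed is $\sigma^2=\exp((c+o(1))\sqrt\beta)$, with an explicit $c>0$. The cost of MGD therefore grows faster than any power of the barrier, but far more slowly than the cost $e^\beta$ of Langevin dynamics. The entropy estimator of MGD also has plateaus at arbitrarily wrong values.

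## 1 Introduction

Multimodal densities are hard to sample because local dynamics rarely cross energy barriers. A Langevin diffusion needs a time $e^{(1+o(1))\beta}$ to cross a barrier of height $\beta$ [2]. Transport methods try to avoid this Arrhenius cost by distributing the mass among the modes while the barriers are still low.

Moment Guided Diffusion, introduced by Lempereur, Cuvelle-Magar, Coeurdoux, Mallat and Vanden-Eijnden [1], applies this idea to maximum entropy models. Its drift forces the moments $\mathbb E[\phi(X_t)]$ to follow those of a stochastic interpolant, and its cost is proportional to the squared volatility $\sigma^2$. The authors conjecture an error at most $C\sigma^{-2}$. They prove convergence for quadratic $\phi$, and for a regularized dynamics with constant moments. For $\phi(x)=(x,x^2,x^3,x^4)$ and a double well, they observe a cost nearly independent of the barrier, which they attribute to the early placement of particles in the correct modes.

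This explanation raises a question specific to MGD. Once the barrier exceeds $\log\sigma^2$, particles stop changing mode. An error on the weights can no longer be repaired, yet the moments must still be matched exactly. *Where does this error go?*

We show that it goes into the widths of the modes. The weights freeze with an error of order $(\log\sigma^2)^{-2}$. The constraints compensate by changing the variance of each mode by a comparable amount. These variances end at order $1/\beta$, so the distortion becomes macroscopic when $\log\sigma^2$ is of order $\sqrt\beta$. Table 1 lists the resulting regimes. In the first three, we prove that the solution exists on $[0,1]$.

*Table 1: Errors of MGD as $\beta,\sigma\to\infty$. The constant $\lambda_c>0$ is explicit.*

| $\log\sigma^2$ | Sampling error | Error of the entropy estimator |
|---|---|---|
| $\vartheta\beta$, with $\vartheta>1$ | exponentially small | tends to $0$ |
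| $\vartheta\beta$, with $0<\vartheta<1$ | tends to $0$, at least $c\beta^{-2}$ | tends to $0$ |
| $\lambda\sqrt\beta$, with $\lambda>\lambda_c$ | explicit positive limit | the same limit |
| at most $\lambda_c\sqrt\beta$ | unbounded along the path | tends to $\infty$, if MGD reaches $t=1$ |

Freezing at a barrier equal to the logarithm of the annealing time is a classical idea, used by Huse and Fisher for two-level systems [3]. The closest rigorous work is that of Herrmann, Niethammer and Velázquez [4], who derive a Kramers-type limit for a Fokker–Planck equation with a given double-well potential and a prescribed mean. Eberle, Niethammer and Schlichting [5] study that equation through the relative entropy to the constrained equilibrium, which we also use. In MGD, the entire potential is a Lagrange multiplier, so the barrier and the curvatures of the wells are themselves unknowns.

For annealed samplers, exponential lower bounds are known along geometric paths, which move a macroscopic mass between modes [6, 7]. Here the mass that remains to be moved tends to zero, and the obstruction comes from its amplification. We know of no earlier upper or lower bound on the barrier dependence of MGD.

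Section 2 recalls MGD and the standard results that we use. Section 3 states the square-root law, and Section 4 explains its mechanism. The proofs are in the appendices.

## 2 Background: Moment Guidance and Quartic Maximum Entropy

### 2.1 The MGD Dynamics and Its Entropy Estimator

We work on $\mathbb R$ with $\phi(x)=(x,x^2,x^3,x^4)$. Given data $X$ and an independent $Z\sim\mathcal N(0,1)$, let
$$I_t=\cos(\tfrac{\pi t}2)Z+\sin(\tfrac{\pi t}2)X,\qquad m_t=\mathbb E[\phi(I_t)].$$
MGD is the McKean–Vlasov equation
$$dX_t=(\eta_t-\sigma^2\theta_t)^\top\phi'(X_t)\,dt+\sqrt2\,\sigma\,dB_t,\qquad X_0=Z,\tag{1}$$
where
$$G_t=\mathbb E[\phi'(X_t)\phi'(X_t)^\top],\qquad G_t\eta_t=\dot m_t,\qquad G_t\theta_t=\mathbb E[\phi''(X_t)].$$
By a *solution* we mean a strong solution with $G_t$ invertible and with each moment locally bounded in time. It satisfies $\mathbb E[\phi(X_t)]=m_t$ [1, §3.1].

Write $p_t$ for the density of $X_t$, $V_t=\theta_t^\top\phi$, and $H$ for the differential entropy. By [1, §4.3],
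$$\frac{d}{dt}H(p_t)=\theta_t^\top\dot m_t+\sigma^2J_t,\qquad J_t=\mathbb E\big|(\partial_x\log p_t+V_t')(X_t)\big|^2.\tag{2}$$
This identity holds in integrated form for every solution. Indeed, the drift has finite energy, so the Fisher information is integrable in time [8] and the chain rule of [9, §10.1] applies. The entropy estimator of [1] is
$$H_*^\sigma=H(p_0)+\int_0^1\theta_t^\top\dot m_t\,dt.$$

### 2.2 Maximum Entropy Densities and Entropy Inequalities

We use three standard results.

* **Existence** [10]. Suppose $m_4>1+m_3^2$, and exclude the half-line $m_3=0$, $m_4>3$. Then $(0,1,m_3,m_4)$ is the moment vector of a unique density proportional to $e^{-\theta^\top\phi}$. This density maximizes the entropy under these constraints.
* **Log-Sobolev inequality** [11, 12]. If $V=V_1+V_2$ with $V_1''\ge\frac12$, and $p_V\propto e^{-V}$, then $D_{\rm KL}(p\|p_V)\le e^{\operatorname{osc}V_2}\,\mathbb E_p|\partial_x\log p+V'|^2$.
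* **Entropy inequality.** $\mathbb E_pf\le D_{\rm KL}(p\|\tilde p)+\log\mathbb E_{\tilde p}e^f$.

## 3 The Square-Root Arrhenius Law

### 3.1 The Limiting Error

Fix $0<\ell<\log(2+\sqrt3)$. Let $Y$ have a density proportional to
$$\exp\big(-\beta(u^2-1)^2-\ell u/2\big).\tag{3}$$
The data $X$ is $Y$ standardized to mean $0$ and variance $1$. Its density $p_*$ is its own maximum entropy model. As $\beta\to\infty$, its two modes have positions and weights converging to
$$x_\pm=\pm e^{\pm\ell/2},\qquad w_\pm=\frac{e^{\mp\ell/2}}{2\cosh(\ell/2)}.$$
Each mode has variance asymptotic to $s_\beta^2=\cosh^2(\ell/2)/(8\beta)$. The bound on $\ell$ says that the limiting fourth cumulant is negative. It allows any lighter weight $w_+$ strictly between $\frac12-\frac1{\sqrt{12}}\approx0.21$ and $\frac12$.

Define
$$K=\frac{3\ell-2\sinh\ell}{16\cosh(\ell/2)},\qquad \Psi(z)=-\frac12\sum_\pm w_\pm\log(1+zx_\pm).$$
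We have $K>0$, because $\sinh\ell/\ell<\sqrt3/\log(2+\sqrt3)<3/2$. Moreover
$$\Psi'(z)=\frac{z}{2(x_+-z)(z-x_-)},\tag{4}$$
so $\Psi$ increases from $0$ to $\infty$ on $[0,x_+)$.

**Theorem 3.1 (Limiting error).** *Let $\beta\to\infty$ and $\sigma\to\infty$ with*
$$\frac{K\beta}{(\log\sigma^2)^2}\to z\in[0,\infty].$$

*(i) If $z<x_+$, then MGD eventually has a unique solution on $[0,1]$, and*
$$D_{\rm KL}(p_1\|p_*)\to\Psi(z),\qquad H(p_*)-H_*^\sigma\to\Psi(z).$$
*If $x_\pm^\beta$ are the modes of $p_*$, then $p_1$ is at total variation distance $o(1)$ from*
$$\sum_\pm w_\pm\,\mathcal N\big(x_\pm^\beta,\,(1+zx_\pm)s_\beta^2\big).$$

*(ii) If $z\ge x_+$, let $p_t^*$ be the maximum entropy density with moments $m_t$. The supremum of $D_{\rm KL}(p_t\|p_t^*)$ over the interval of existence tends to infinity. Along any sequence for which the solution exists on $[0,1]$, we have $H(p_*)-H_*^\sigma\to\infty$.*

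The proof is in Appendix C. In case (i), the sample has the exact four moments, and asymptotically the right modes and weights. However, its light mode is too wide and its heavy mode is too narrow. The relative width of the heavy mode tends to zero as $z\uparrow x_+$, which gives $\lambda_c=\sqrt{K/x_+}$ in Table 1.

### 3.2 Cost of a Given Accuracy

For $\delta>0$, let $\sigma_\delta(\beta)$ be the infimum of those $\sigma_0\ge1$ such that, for all $\sigma\ge\sigma_0$, MGD has a solution on $[0,1]$ with $D_{\rm KL}(p_1\|p_*)\le\delta$.

**Corollary 3.2 (Square-root law).** *For every $\delta>0$, as $\beta\to\infty$,*
$$\sigma_\delta(\beta)^2=\exp\left((1+o(1))\sqrt{\frac{K\beta}{\Psi^{-1}(\delta)}}\right).$$

*Proof.* Put $z_\delta=\Psi^{-1}(\delta)$. Theorem 3.1(i) with $z$ slightly above $z_\delta$ gives the lower bound. For the upper bound, fix $z'<z_\delta$. Any sequence with $K\beta/(\log\sigma^2)^2\le z'$ has a subsequence to which (i) applies with $z\le z'$, and its error is eventually below $\delta$. ∎

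The constant in the conjectured bound $D_{\rm KL}(p_1\|p_*)\le C\sigma^{-2}$ of [1, §4.2] is much larger than this cost.

**Proposition 3.3 (High accuracy).** *Let $\sigma^2=e^{\vartheta\beta}$ with $\vartheta$ fixed and $\beta$ large. If $0<\vartheta<1$, then $D_{\rm KL}(p_1\|p_*)\ge c_\vartheta\beta^{-2}$. If $\vartheta>1$, then $D_{\rm KL}(p_1\|p_*)=O(\beta e^\beta\sigma^{-2})$.*

This is also proved in Appendix C. Any constant valid in the conjecture is thus at least $e^{(1-o(1))\beta}$.

**Remark 3.4 (False plateaus).** In [1], the stabilization of $H_*^\sigma$ serves as a convergence diagnostic. For $0<z<x_+$, multiplying $\sigma$ by any fixed power of $\beta$ leaves $z$ unchanged. The estimator then moves by $o(1)$, while its bias $\Psi(z)$ can be any positive number.

**Remark 3.5 (Scope).** In the experiment of [1, §5.2], the tilt of the potential grows with the barrier, so the lighter mode disappears. We keep the weights fixed, and our result does not contradict that experiment. It concerns the mean-field equation with exact moments. In case (ii), we prove neither existence up to $t=1$ nor a lower bound on the final divergence. The conclusion at $t=1$ there concerns only the estimator.

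## 4 From Frozen Weights to Distorted Widths

### 4.1 Reduction to Two Free Moments

The interpolant has mean $0$ and variance $1$. Omitting the index $t$, set
$$\gamma=\mathbb E[I_t^3],\qquad b=\mathbb E[I_t^4]-\gamma^2-1,\qquad\Delta=\sqrt{\gamma^2+4},$$
$$y=x-\gamma/2,\qquad q=x^2-\gamma x-1=y^2-\Delta^2/4.$$
Every density with moments $m_t$ satisfies $\mathbb Eq=\mathbb E[xq]=0$ and $\mathbb Eq^2=b$. For small $b$, it therefore concentrates near the two roots of $q$. The barrier of the potential $q^2/(2b)$ is
$$\beta_t=\frac{\Delta^4}{32\,b}.$$
With $r=\frac\pi2\cot\frac{\pi t}2$, the scaling of the third and fourth cumulants gives
$$\dot\gamma=3r\gamma,\qquad\dot b=-2r(\Delta^2-2b).\tag{5}$$

The drift of MGD depends on two moments that are not prescribed, those of orders five and six. We encode them by
$$a=\mathbb E[xq^2]/b,\qquad h=\mathbb E[q^3]/b,$$
and put
$$k=2+\gamma a-b,\qquad n=1+\gamma a-a^2-b+h,$$
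$$\alpha=\frac kn,\qquad\zeta=\frac{\Delta^2a/2-ab-\gamma b/2+\gamma h}{k}.\tag{6}$$

**Proposition 4.1 (Explicit drift).** *For any density with moments $m_t$ and finite sixth moment, $n>0$. With $q_3=(x-a)q-bx$, the coefficients of (1) satisfy*
$$V'=x-\frac\gamma bq+\frac k{bn}q_3=\frac\alpha b(y-\zeta)q+(1-\alpha)x,\qquad\eta^\top\phi'=r(x-V'),\tag{7}$$
*where the second form of $V'$ assumes $k\neq0$. Moreover $\theta^\top\dot m=-r(\gamma^2/b+Q)$, where*
$$bQ=\frac{k^2}n=4+\frac{\Delta^2a^2-2\gamma ab+b^2-4h}{n}.\tag{8}$$

A star denotes a quantity computed for $p_t^*$. Let $D_t=D_{\rm KL}(p_t\|p_t^*)=H(p_t^*)-H(p_t)$, and let $\Gamma_t$ be the error of the estimator at time $t$:
$$\Gamma_t=H(p_t^*)-H(p_0)-\int_0^t\theta_s^\top\dot m_s\,ds.$$
Since $\frac d{dt}H(p_t^*)=\theta_t^{*\top}\dot m_t$, identity (2) gives
$$\Gamma_t=D_t+\sigma^2\int_0^tJ_s\,ds,\qquad\dot\Gamma=r(Q-Q^*).\tag{9}$$

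### 4.2 The Weight of a Mode

Let $W=\mathbb P(y>0)$ and $\omega_t=\frac12-\frac\gamma{2\Delta}-\frac{3\gamma b}{\Delta^5}$.

**Proposition 4.2 (Weights).** *(a) There is a function $\varrho_t$ with $|\varrho_t|\le C|q|^3$ such that every density as in Proposition 4.1 satisfies*
$$W=\omega_t+\frac{6ab}{\Delta^5}+\mathbb E\varrho_t.\tag{10}$$
*(b) There is a number $\bar w$, depending on $\beta$ but not on $t$, such that as $b_t\to0$,*
$$\omega_t=\bar w+O(b_t^2),\qquad W_t^*=\bar w+(\Lambda+o(1))\,b_t^2,\qquad\Lambda=\frac{192K}{\Delta_1^9}.\tag{11}$$

Both propositions are proved in Appendix A. They suggest the following picture, which Appendix C makes rigorous.

MGD follows $p_t^*$ until $\beta_t\approx\log\sigma^2$. If $b_f$ is the value of $b$ at that time, $W$ then freezes at $\bar w+\Lambda b_f^2$. Afterwards, (10) forces
$$a\approx\frac{\Delta^5\Lambda b_f^2}{6b}\approx\frac{K\beta_t}{(\log\sigma^2)^2},$$
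and this determines the drift through (7). The exponent $1/2$ in Corollary 3.2 comes from (11): the term linear in $b$ cancels along the interpolant, and the quadratic term does not.

## 5 Conclusion

Exact moment matching turns a negligible error on the weights of the modes into a macroscopic error on their shapes. On the unbalanced quartic double well, this gives MGD a cost exponential in the square root of the barrier. The same effect can make its entropy estimator appear to have converged when it has not.

The obstruction is the variation of $W_t^*$ along the interpolant. A moment path keeping $W_t^*$ constant at late times, in the spirit of weight-preserving tempering [13], might remove it. We have not proved this. The dynamics after the collapse of the heavy mode and the exponents for other moment functions also remain open.

## Appendix A: Static Estimates

### A.1 Setup and Notation

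Throughout, $\beta$ and $\sigma$ are large. Constants $c,C>0$ may depend on $\ell$ and on a fixed time $t_0>0$, but not on $t$, $\beta$ or $\sigma$. The positive and negative parts of $q$ are $q_+$ and $q_-$.

We have $\gamma_t=\gamma_1\sin^3\frac{\pi t}2$. The fourth cumulant $\kappa_t=b+\gamma^2-2$ equals $\kappa_1\sin^4\frac{\pi t}2$, and $\kappa_1\to2\cosh\ell-4<0$. By Section 2.2, $p_t^*$ exists. For $t>0$ it is not Gaussian, so its quartic coefficient is positive and $\theta_t^*$ depends smoothly on $m_t$.

Since $\Delta^2-2b=3\gamma^2-2\kappa>0$, $b$ decreases and $\beta_t$ increases. On $[t_0,1]$, (5) gives $r\asymp|\dot b|\le C$ and $\Delta_t=\Delta_1+O(b_t)$. If $b_t\to0$, then $\beta\to\infty$ and $t\to1$. In that case $\gamma\to2\sinh(\ell/2)$, $\Delta\to2\cosh(\ell/2)$, and the roots of $q$ tend to $x_\pm$.

### A.2 Proof of Proposition 4.1

The polynomials $1,x,q,q_3$ are orthogonal, with squared norms $1,1,b,bn$. Their derivatives have means $0,1,-\gamma,k$. The equation for $\theta$ says that $\mathbb E[V'f]=\mathbb Ef'$ for all cubics $f$. Expanding $V'$ in this basis gives its formula in (7), and
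$$\mathbb E[V'^2]=1+\gamma^2/b+Q.\tag{12}$$

For $\deg f\le4$, Gaussian integration by parts gives $\frac d{dt}\mathbb Ef(I_t)=r\,\mathbb E[I_tf'(I_t)-f''(I_t)]$. This involves only $m_t$, so it equals $r\,\mathbb E[(x-V')f']$. Hence $\eta^\top\phi'=r(x-V')$. Taking $f=V$ gives $\theta^\top\dot m=r(1-\mathbb E[V'^2])$. Expanding $k^2-4n$ gives (8). ∎

### A.3 The Maximum Entropy Path

**Lemma A.1 (Equilibrium).** *We have $\beta_1=\beta+O(1)$. On $[t_0,1]$,*
$$V^*=q^2/(2b)+R,$$
*where $R$ is a polynomial of degree at most four with bounded coefficients, up to an additive constant. Moreover $k^*,n^*\in[c,C]$ and $\mathbb E_*e^{cq^2/b}\le C$. The quantities $a^*$, $h^*$, $\zeta^*$, $\alpha^*-2$ and $\mathbb E_*[yq^3]/b$ are $O(b)$.*

*As $b\to0$, the pair $(\operatorname{sgn}y,\,q/\sqrt b)$ converges under $p_t^*$, with all moments, to an independent pair with laws $(w_\pm)$ and $\mathcal N(0,1)$.*

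*Proof.* When $b$ is bounded below, the bounds follow by compactness. For small $b$, let $Y'$ have density (3) with parameters $\beta'$ large and $|\ell'|\le2$. Let $s^2$ be its variance and $U=Y'^2-1$. Laplace's method gives
$$\mathbb EU,\ \mathbb E[Y'U]=O(1/\beta'),\qquad\mathbb EU^2=\frac1{2\beta'}+O(\beta'^{-2}).$$
Up to $O(1/\beta')$, the variance is $\cosh^{-2}(\ell'/2)$ and the skewness is $2\sinh(\ell'/2)$.

Define $q$ and $b$ from the standardization of $Y'$. Projecting $U$ on affine functions shows that $U-s^2q$ is affine with coefficients $O(1/\beta')$. Thus $s^4b=1/(2\beta')+O(\beta'^{-2})$, and $\beta'U^2-q^2/(2b)$ has bounded coefficients. The choice $(\beta',\ell')=(\beta,\ell)$ gives $\beta_1=\beta+O(1)$.

Every $(\gamma,b)$ with $0\le\gamma\le\sqrt2$ and $b$ small arises in this way. This follows from the Poincaré–Miranda theorem on the rectangle $|\ell'|\le2$, $1/(4b)\le\beta'\le4/b$. The decomposition of $V^*$ follows.

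The other claims follow from Laplace's method for $e^{-q^2/(2b)-R}$ and from (6). The leading-order weights are determined up to $O(b)$ by $\mathbb E_*x=0$. ∎

We record one integration by parts. For $f=yq^2$, we have $\mathbb Ef'=\mathbb E[q^2+4y^2q]=5b$. By (7), any density $p$ with moments $m_t$, all moments finite and finite Fisher information satisfies
$$\alpha\Big(\frac{\Delta^2}4h+\frac{\mathbb Eq^4}b-\zeta\frac{\mathbb E[yq^3]}b\Big)+(1-\alpha)\mathbb E[xyq^2]-5b=\mathbb E\big[yq^2(V'+\partial_x\log p)\big].\tag{13}$$

### A.4 Proof of Proposition 4.2

For $y\neq0$, we have $\mathbf 1_{y>0}=\frac12+y(\Delta^2+4q)^{-1/2}$. Therefore
$$\mathbf 1_{y>0}=\frac12+y\Big(\frac1\Delta-\frac{2q}{\Delta^3}+\frac{6q^2}{\Delta^5}-\frac{20q^3}{\Delta^7}+\frac{70q^4}{\Delta^9}\Big)+O(|q|^5).\tag{14}$$
Truncation after the term in $q^j$ has error $O(|q|^{j+1})$ on the whole line. This is Taylor's formula for $|q|\le\frac12$, and follows from $|y|\le C|q|$ otherwise. Truncating after $q^2$ and taking expectations proves (a).

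For (b), we compute three contributions of order $b^2$.

*The path.* By (5), $d\gamma/db=-3\gamma/(2(\Delta^2-2b))$. Also $(\gamma/\Delta)'=4/\Delta^3$ and $(\gamma/\Delta^5)'=4(1-\gamma^2)/\Delta^7$, as functions of $\gamma$. Hence
$$\frac{d\omega}{db}=\frac{6\gamma(7-2\gamma^2)\,b}{\Delta^7(\Delta^2-2b)}.$$
Integrating from $b_1$ to $b_t$ gives, for some $\bar w$ independent of $t$,
$$\omega_t=\bar w+\frac{3\gamma(7-2\gamma^2)}{\Delta^9}b^2+o(b^2).$$

*The higher terms of (14).* The identity $\mathbb E_*[q^2V^{*\prime}]=4\mathbb E_*[yq]=0$ reads
$$\alpha^*\mathbb E_*[yq^3]/b=\alpha^*\zeta^*h^*-(1-\alpha^*)a^*b,$$
so $\mathbb E_*[yq^3]=O(b^3)$. Lemma A.1 gives $\mathbb E_*[yq^4]=-\frac32\gamma b^2+o(b^2)$ and $\mathbb E_*|q|^5=o(b^2)$.

*The value of $a^*$.* For $p_t^*$, the right side of (13) vanishes. Since $\mathbb E_*q^4\sim3b^2$ and $\mathbb E_*[xyq^2]\sim b$, we get $h^*=o(b)$.

Put $S=\alpha^*\zeta^*/b$. By (7), the integral of $V^{*\prime}$ between the roots of $q$ is $S\Delta^3/6-\gamma\Delta/2+o(1)$. By Laplace's method, it is also $\log(w_-/w_+)+o(1)=\ell+o(1)$. Solving for $S$, and then using $Sbn^*=k^*\zeta^*$ and (6), we find
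$$S=\frac{6\ell}{\Delta^3}+\frac{3\gamma}{\Delta^2}+o(1),\qquad a^*=\frac{2S+\gamma}{\Delta^2}\,b+o(b).$$

Adding the three contributions gives
$$\frac{\Delta^9(W^*-\bar w)}{b^2}=3\gamma(7-2\gamma^2)-105\gamma+6\Delta^2(2S+\gamma)+o(1)=\frac{24(3\ell-\gamma\Delta)}\Delta+o(1).$$
Since $\gamma\Delta\to2\sinh\ell$, the limit is $192K$. ∎

### A.5 Two Inequalities

**Lemma A.2 (Entropy controls moments).** *Let $t\ge t_0$. Suppose that $p$ has moments $m_t$ and $\mathbb E_pq_+^{12}\le Cb^6$, and put $D=D_{\rm KL}(p\|p_t^*)$. If $|f|\le|q|^j$ with $2\le j\le6$, then*
$$|\mathbb E_pf-\mathbb E_*f|\le C\big(b^{j/2}\sqrt D+bD\big).$$
*In particular,*
$$|a-a^*|+|h-h^*|+|W-W^*|/b\le C(\sqrt D+D).\tag{15}$$

*Proof.* Split $f$ according to the sign of $q$. If $f$ is supported on $\{q>0\}$, the Cauchy–Schwarz inequality bounds the difference by
$$(2\mathbb E_pf^2+2\mathbb E_*f^2)^{1/2}\,\big\|\sqrt p-\sqrt{p_t^*}\big\|_2\le Cb^{j/2}\sqrt D.$$

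If $f$ is supported on $\{q\le0\}$, then $|f|\le Cq^2$. For $0<\lambda\le c/b$, the entropy inequality and Lemma A.1 give
$$\pm(\mathbb E_pf-\mathbb E_*f)\le D/\lambda+\lambda\,\mathbb E_*[f^2e^{\lambda|f|}]\le D/\lambda+C\lambda b^j.$$
Take $\lambda=\min(c/b,\,b^{-j/2}\sqrt D)$. Finally, (15) follows from $|x|q^2\le C(q^2+|q|^3)$ and (10). ∎

**Lemma A.3 (Fisher information bound).** *For $t\ge t_0$, every density with moments $m_t$, finite sixth moment and finite Fisher information satisfies $Q-Q^*\ge-J-Cb^{-1/2}$.*

*Proof.* The cubic $-V'$ is the orthogonal projection of the score on cubics. By (12), the Fisher information is $\mathcal I=1+\gamma^2/b+Q+J$.

Take a smooth $\chi$ with $|\chi|\le1$ and $\chi(y)=\operatorname{sgn}y$ for $|y|\ge\frac12$. The function $f=q\chi(y)$ satisfies $\mathbb Ef^2\le b$ and $|f'-\Delta|\le C|q|$. Hence
$$\mathcal I\ge(\mathbb Ef')^2/\mathbb Ef^2\ge\Delta^2/b-Cb^{-1/2}.$$
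Thus $Q+J\ge4/b-Cb^{-1/2}$, whereas $Q^*=4/b+O(1)$ by (8) and Lemma A.1. ∎

## Appendix B: Existence and Drift Estimates

By (7), the drift of MGD is $F=-\sigma^2x-(\sigma^2+r)(V'-x)$.

**Lemma B.1 (Existence).** *There is $t_0>0$, independent of $\beta$ and $\sigma$, such that MGD has a unique solution on $[0,t_0]$. On this interval, each moment is bounded uniformly in $\beta$ and $\sigma$, $V''\ge\frac12$, and $rQ\le C$. The solution continues uniquely as long as $a,h$ stay bounded and $k,n$ stay bounded below by a positive number.*

*Proof.* Given a continuous path $\mu=(\mu_5,\mu_6)$, compute $a$ and $h$ from the formal moments $(m_t,\mu_t)$, and let $F_\mu$ be the resulting drift. If its coefficients are bounded and $\partial_xF_\mu$ is bounded above, the associated SDE has a unique strong solution with bounded moments. Let $\mathcal T\mu$ be its fifth and sixth moments.

Suppose also that the coefficients are Lipschitz in $\mu$. Two such processes driven by the same noise satisfy
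$$\tfrac d{dt}|X-\tilde X|\le C'|X-\tilde X|+C'|\mu-\tilde\mu|(1+|\tilde X|^3),$$
where $C'$ may depend on $\beta$ and $\sigma$. Hence $|\mathcal T\mu-\mathcal T\tilde\mu|(t)\le C'\int_0^t|\mu-\tilde\mu|$. So $\mathcal T$ has a fixed point in any closed invariant set on which these bounds are uniform. The estimate needs the upper bound on $\partial_xF$ for only one of the drifts, so it also gives uniqueness among all solutions.

The computation of Section A.2 is algebraic, and applies to the linear functional with moments $(m_t,\mu_t)$. At a fixed point, $\mathbb E[\phi(X_t)]-m_t$ therefore solves a homogeneous linear ODE, and vanishes. The fixed point thus solves (1).

Near $t=0$, take the set of paths with $|\mu_5|\le t^2$ and $|\mu_6-15|\le t^2$. On this set,
$$a=O(t^2),\qquad bn=6+O(t^2),\qquad k=-\kappa+\gamma(a+\gamma)\asymp t^4.$$
The coefficients of $P=V'-x$ and their derivatives in $\mu$ are $O(t^3)$, and its cubic coefficient is at least $ct^4$. Thus $P'\ge-Ct^2$. Since $r\le1/t$, for small $t_0$ we obtain
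$$V''\ge\tfrac12,\qquad rQ\le C,\qquad\partial_xF_\mu\le-\sigma^2/2,\qquad|F_\mu(0)|\le C\sigma^2.$$
The last two inequalities bound each moment uniformly.

Let $\bar X$ be the stationary Gaussian process with drift $-\sigma^2x$, the same initial value and the same noise. Then
$$\|X_t-\bar X_t\|_2\le C\int_0^te^{-\sigma^2(t-s)}(\sigma^2s^3+s^2)\,ds\le Ct^3.$$
So $\mathcal T\mu=(0,15)+O(t^3)$, and the set is invariant if $t_0$ is small.

At a later time $s$ with $k,n>0$, the cubic coefficient of $F$ is negative. Paths close to $\mu_s$ then form an invariant set on a short interval. Under the stated bounds on $a,h,k,n$, all moments stay bounded up to the end of the interval of existence, so this construction can be restarted there. ∎

Call a time $t\ge t_0$ *regular* if $|a|,|h|\le C$ and $k,n\ge c$, and if $|\zeta|\le\Delta/2-c$ whenever $b\le c$. Let $\mathcal L=\partial_t+F\partial_x+\sigma^2\partial_x^2$. At regular times, (7) gives
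$$\mathcal Lq=-(\sigma^2+r)\frac{2\alpha}b\,y(y-\zeta)\,q+O(\sigma^2)(1+y^2),\qquad\mathcal Lg(q)=g'(q)\mathcal Lq+4\sigma^2y^2g''(q).\tag{16}$$

**Lemma B.2 (Confinement).** *Let $U=(q/\sqrt b)^j$ with $j\in\{6,12\}$. At regular times,*
$$\mathcal LU\le\frac{\sigma^2}b(C-cU)\tag{17}$$
*on $\{q>0\}$ and on $\{|y|\ge|\zeta|+c'\}$, for any fixed $c'>0$. If all times in $[t_0,t]$ are regular, then $\mathbb Eq_+^{12}\le Cb^6$ at time $t$.*

*Proof.* On the second set, $y(y-\zeta)\ge cy^2$ and $y^2\ge c$. So (16) gives $\mathcal Lq^j\le\sigma^2y^2q^{j-2}(C-cq^2/b)$. Where $q^2=O(b)$, $y$ is bounded. Elsewhere, the right side is at most $-c\sigma^2q^j/b$. Differentiating $b^{-j/2}$ adds at most $CU/b$, which is absorbed for large $\sigma$. This proves (17) on that set.

For small $b$ and small $c'$, this set contains $\{q>0\}$. For $b$ bounded below, (17) holds everywhere, because $\sigma^{-2}\mathcal LU$ is a polynomial of degree $2j+2$ with bounded coefficients and leading coefficient at most $-c$. The last claim follows from Itô's formula for $(q_+/\sqrt b)^{12}$ and Grönwall's inequality. ∎

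## Appendix C: Proof of Theorem 3.1 and Proposition 3.3

### C.1 Proof Strategy

Put $L=\log\sigma^2$ and $z_t=K\beta_t/L^2$. Fix $0<z_0<x_+$, and let $T$ be the last time in $[0,1]$ with $z_t\le z_0$. Steps 1–4 show that the solution exists on $[0,T]$ and that
$$\sup_{t\le T}\big(|D_t-\Psi(z_t)|+|\Gamma_t-\Psi(z_t)|\big)\to0.\tag{18}$$

Fix a small $\epsilon>0$. We let $\beta,\sigma\to\infty$ first, and then $\epsilon\to0$. Define $t_1,t_2,t_3$ by
$$\beta_{t_1}=(1-\epsilon)L,\qquad\beta_{t_2}=(1+\epsilon)L,\qquad\beta_{t_3}=L^{3/2}.$$
If a level is not reached, the corresponding time is set to $1$ and the later intervals are omitted. Constants do not depend on $\epsilon$ in Steps 1 and 2, nor in terms written $O(\sqrt\epsilon)$. Elsewhere they may depend on $\epsilon$ and $z_0$.

We use two continuity arguments. In each, we assume bounds up to the current time and derive strictly better ones. The assumed bounds imply regularity, so Lemma B.1 continues the solution.

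### C.2 Before Freezing

On $[t_0,t_2]$, we assume
$$|a-a^*|+|h-h^*|\le c_1,\qquad D\le c_2b^2.\tag{19}$$
By Lemma A.1, we can choose $c_1$ so that the first bound implies regularity. Lemmas B.2 and A.2 then apply. We choose $c_2$ so that (15) improves the first bound to $c_1/2$. Only the second bound remains to be improved. By (15) and (6), we also have
$$|a-a^*|+|h-h^*|+|\alpha-\alpha^*|+|\zeta-\zeta^*|\le Cb.\tag{20}$$

**Step 1: Equilibrium up to $t_1$.** By (7), (20) and Lemma A.1, $V-q^2/(2b)$ has bounded coefficients, up to an additive constant. The second derivative of $V-q_-^2/(2b)$ is therefore at least $-C$ everywhere, and at least $1$ for $|x|\ge C$. This function is thus a bounded perturbation of one with second derivative at least $\frac12$. The oscillation of $q_-^2/(2b)$ is $\beta_t$.

Since $p_t$ and $p_t^*$ have the same moments, the log-Sobolev inequality gives
$$D_t=D_{\rm KL}(p_t\|p_V)-D_{\rm KL}(p_t^*\|p_V)\le Ce^{\beta_t}J_t.$$
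This also holds on $[0,t_0]$, where $V''\ge\frac12$. Since $Q^*\ge0$ and $rQ\le C\beta_t$, (9) yields
$$\dot D\le C\beta_t-c\sigma^2e^{-\beta_t}D.$$
We have $D_t\to0$ as $t\to0$, because $H(p_t)\le H(p_t^*)\le H(p_0)$. As $\beta_t$ increases, it follows that
$$D_t\le C\beta_te^{\beta_t}\sigma^{-2}.\tag{21}$$

At $t_0$, this bound and Lemma A.2 initialize (19). Up to $t_1$, it gives $D_t\le CLe^{-\epsilon L}=o(b^2)$, which improves (19).

On $[t_0,t_1]$, (15) gives $|Q-Q^*|\le C\sqrt D/b\to0$ uniformly. We may replace $t_0$ in this argument by any smaller fixed $\tau>0$, and $0\le\Gamma_t\le Ct$ on $[0,t_0]$. Hence $\sup_{t\le t_1}\Gamma_t\to0$.

**Step 2: The freezing window.** On $[t_1,t_2]$, we have $b\asymp1/L$. Subtract identity (13) for $p_t^*$ from the same identity for $p_t$. Lemmas A.1 and A.2, with (19) and (20), give the following bounds.

* For both densities, $a$, $h$, $\zeta$, $\mathbb Eq^4/b$, $\mathbb E[yq^3]/b$ and $\mathbb E[xyq^2]$ are $O(b)$, and $\alpha=2+O(b)$.
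* The two values of $\mathbb Eq^4/b$ differ by $O(b^2)$, as do those of $\mathbb E[xyq^2]$.
* The right side of (13) is bounded in absolute value by $(\mathbb E[y^2q^4]\,J)^{1/2}\le Cb\sqrt J$.

Consequently $|h-h^*|\le Cb^2+Cb\sqrt J$. By (8), $bQ=4-4h+O(b^2)$ for both densities. Thus (9) gives
$$\dot D+\sigma^2J\le Cr(b+\sqrt J)\le Cb|\dot b|+\tfrac12\sigma^2J+C\sigma^{-2}.$$
Since $b_{t_1}^2-b_{t_2}^2\le C\epsilon L^{-2}$, integration yields
$$D_t+\frac{\sigma^2}2\int_{t_1}^tJ_s\,ds\le C\epsilon\,b_t^2.$$
For small $\epsilon$, this improves (19). It also shows that $\sup_{t\le t_2}\Gamma_t\to0$. Since $z_{t_2}\to0$, (18) holds up to $t_2$.

By (15), (11) and Lemma A.2, at time $t_2$ we have
$$W_{t_2}=\bar w+\big(\Lambda+O(\sqrt\epsilon)\big)b_{t_2}^2,\qquad\mathbb Eq^6\le Cb_{t_2}^3.\tag{22}$$

### C.3 After Freezing

Define
$$\hat a_t=\frac{\Delta_1^5\,(W_{t_2}-\bar w)}{6\,b_t}.$$
By (22) and $b_t=\Delta_t^4/(32\beta_t)$, we have $\hat a_t=(1+O(\sqrt\epsilon))z_t$. For small $\epsilon$, it stays in a compact subset of $[0,x_+)$ until time $T$. Note also that $cL^{-2}\le b\le CL^{-1}$ on $[t_2,T]$.

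We now assume
$$|a-\hat a|+|h|\le b^{1/4}.\tag{23}$$
This holds at $t_2$, where the left side is $O(b)$. Under (23),
$$n=(x_+-\hat a)(\hat a-x_-)+o(1),\qquad\frac{2\zeta}\Delta=\frac{\Delta\hat a}{2+\gamma\hat a}+o(1).$$
In the limit, the last fraction increases with $\hat a$ and equals $1$ at $\hat a=x_+$. So (23) implies regularity.

**Step 3: Trapping.** On each of the intervals $[t_2,t_3]$ and $[t_3,T]$, there are constants $\nu\in(0,1)$ and $\lambda>0$ such that
$$\alpha\Big(1-\frac{2|\zeta|}{\nu\Delta}\Big)\ge4\lambda+c,\qquad2\lambda(1-\nu^2)^2\beta_t\ge(1+\epsilon/2)L.\tag{24}$$
On the first interval, $\hat a\to0$, so $\alpha\to2$ and $\zeta\to0$. We take $\nu$ small and $\lambda$ slightly below $\frac12$. On the second, $\beta_t\ge L^{3/2}$. We take $\nu$ close to $1$ and $\lambda$ small.

Let $s$ be the start of either interval, and let $\tau$ be the first time from $s$ on at which $|y|\le\nu\Delta/2$ along $X$. Let $\mathcal A$ be an event determined at time $s$, with $\mathbb E[q_-^6;\mathcal A]\le Cb_s^3$ at that time. We claim that, at any time $t$ of the interval,
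$$\mathbb P(\mathcal A,\tau\le t)\le CL^{-3},\qquad\mathbb E[q_-^6;\mathcal A,\tau>t]\le Cb_t^3.\tag{25}$$

For the first bound, put $\Phi=\exp(\lambda q_-^2/b)$. This function is $C^1$ and piecewise $C^2$, so Itô's formula applies. On $\nu\Delta/2<|y|<\Delta/2$, (16) and (24) give
$$\frac{\mathcal L\Phi}\Phi\le\frac{\sigma^2}b\Big[C-\frac{4\lambda y^2q^2}b\Big(\alpha\big(1-\tfrac\zeta y\big)-4\lambda\Big)\Big]+\frac{Cq^2}{b^2}\le\frac{\sigma^2}b\Big(C-\frac{cq^2}b\Big).$$
Hence $\mathcal L\Phi\le C\sigma^2/b\le C\sigma^2L^2$ before $\tau$. By (24), $\Phi\ge\sigma^2e^{\epsilon L/2}$ at time $\tau$.

Markov's inequality gives $\mathbb P(\mathcal A,\Phi_s>\sigma^2)\le CL^{-3}$. Optional stopping gives $\mathbb P(\Phi_s\le\sigma^2,\tau\le t)\le CL^2e^{-\epsilon L/2}$. These two estimates prove the first bound.

For the second, let $U=q_-^6/b^3$ and $\Theta_t=c\int_s^t\sigma^2/b$, with the constants of (17). The process $e^{\Theta}(U-C/c)$, stopped at $\tau$, is a supermartingale. Since $U\ge0$,
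$$e^{\Theta_t}\,\mathbb E[U_t;\mathcal A,\tau>t]\le\mathbb E[U_s;\mathcal A]+(C/c)\,e^{\Theta_t}.$$
This proves (25).

Apply (25) on the first interval with $\mathcal A$ the whole space, as (22) allows. Apply it on the second with $\mathcal A$ the event that no exit occurred during the first. The sign of $y$ cannot change without an exit. Since $q_-$ is bounded and Lemma B.2 controls $q_+$, we obtain
$$|W_t-W_{t_2}|\le CL^{-3}\le Cb^{3/2},\qquad\mathbb E|q|^3\le Cb^{3/2}.\tag{26}$$
Now (10), (11) and $\Delta_t=\Delta_1+O(b)$ give
$$a=\hat a+O(\sqrt b),\qquad h=O(\sqrt b).\tag{27}$$
This improves (23). The solution therefore exists on $[0,T]$, and (26) and (27) hold on $[t_2,T]$.

**Step 4: Entropy of the frozen state.** By (8), (9) and (27),
$$\dot\Gamma=\frac rb\Big(\frac{\Delta^2\hat a^2}{1+\gamma\hat a-\hat a^2}+O(\sqrt b)\Big).$$
Since $\hat a$ is proportional to $1/b$, (5) gives $\frac d{dt}\log\hat a=2(\Delta^2-2b)\,r/b$. Comparing with (4),
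$$\dot\Gamma=(1+o(1))\frac d{dt}\Psi(\hat a)+O\big(|\dot b|/\sqrt b\big).$$
Integrating from $t_2$ gives $D_t\le\Gamma_t=\Psi(\hat a_t)+o(1)$.

For the lower bound on $D_t$, put $v_\pm=1+\hat ax_\pm$ and
$$f=\frac{q^2}{2b}\Big(1-\frac1{v_\pm}\Big)-\frac12\log v_\pm\quad\text{on }\{\pm y>0\}.$$
By Lemma A.1 and Laplace's method, $\mathbb E_*e^f\to1$. Likewise, $\tilde p=e^fp_t^*/\mathbb E_*e^f$ is within $o(1)$ in total variation of the Gaussian mixture centered at the roots of $q$, with weights $w_\pm$ and variances $v_\pm b/\Delta^2$.

Truncate (14) after the term $y/\Delta$. With (26), (27) and $w_\pm x_\pm=\pm1/\Delta+o(1)$, this gives
$$\mathbb E[q^2;\pm y>0]/b=\frac12\pm\frac{a-\gamma/2}\Delta+o(1)=w_\pm v_\pm+o(1).$$
Since $W_t\to w_+$ and $\sum_\pm w_\pm v_\pm=1$, we get $\mathbb E_{p_t}f=\Psi(\hat a)+o(1)$. Therefore
$$0\le D_{\rm KL}(p_t\|\tilde p)=D_t-\Psi(\hat a_t)+o(1)\le o(1).\tag{28}$$
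Letting $\epsilon\to0$ proves (18).

### C.4 End of the Proofs

*Proof of Theorem 3.1(i).* Choose $z_0\in(z,x_+)$. Since $z_1\to z$, we eventually have $T=1$, and (18) gives both limits.

At $t=1$, we have $b/\Delta^2\sim s_\beta^2$, and the modes of $p_*$ are within $O(b)$ of the roots of $q$. The total variation statement then follows from (28) and Pinsker's inequality. When $t_2=1$, it follows directly from $D_1\to0$. ∎

*Proof of Theorem 3.1(ii).* For each $z_0<x_+$, we eventually have $z_T=z_0$. By (18), $D_T$ and $\Gamma_T$ tend to $\Psi(z_0)$, which can be arbitrarily large. This proves the first claim.

Suppose that the solution exists on $[0,1]$. Lemma A.3 does not require regular times, and $r\le1$ on $[T,1]$. Hence $\dot\Gamma\ge-J-C|\dot b|/\sqrt b$ almost everywhere on this interval. By (9), $\int_0^1J\le\sigma^{-2}\Gamma_1$. It follows that
$$(1+\sigma^{-2})\,\Gamma_1\ge\Gamma_T-C\sqrt{b_T}=\Psi(z_0)+o(1).$$
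Since $\Gamma_1=H(p_*)-H_*^\sigma$, letting $z_0\uparrow x_+$ concludes the proof. ∎

*Proof of Proposition 3.3.* If $\vartheta>1$, then $t_1=1$ for small $\epsilon$, and (21) applies with $\beta_1=\beta+O(1)$.

If $\vartheta<1$, then $t_2<T=1$ for small $\epsilon$, and $b_1/b_{t_2}\to(1+\epsilon)\vartheta$. By (11), (22) and (26),
$$W_1-W_1^*=\Lambda(b_{t_2}^2-b_1^2)+O(\sqrt\epsilon)\,b_{t_2}^2\ge c_\vartheta\beta^{-2}$$
once $\epsilon$ is small enough. Then (15) gives $\sqrt{D_1}+D_1\ge c_\vartheta/\beta$, which is the claim. ∎
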